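# Polaris Mixes Rapidly: Uniform Sampling of Multigraphs with Prescribed Degrees and Color Assortativity for Any Fixed Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

Polaris is a null model for polarized networks. Its members are the vertex-colored multigraphs, with self-loops allowed, that have a given degree sequence and a given Joint Color Matrix (JCM). They are sampled by Markov chains whose moves are double edge swaps.

We prove that, for every fixed number of colors, the lazy Polaris chains for the uniform distribution mix in time polynomial in the number of edges, counted with multiplicity. The bound holds from every starting multigraph, with no assumption on the degrees or on the JCM. It also yields a fully polynomial randomized approximation scheme for the size of the ensemble. The exponent depends on the number of colors and is too large to guide practice.

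The proof writes the uniform distribution as a mixture of weighted perfect matchings. On most of its mass, the mixing density is within a polynomial factor of a log-concave one.

## 1 Introduction

Empirical claims about polarization usually rest on a statistic of an interaction network whose vertices are split into a few camps. Such a statistic is informative only if it cannot be explained by how active the users are and by how often the camps interact.

Preti, Riondato, Gionis, and De Francisci Morales [21] introduced Polaris to make this comparison. Their ensemble fixes the degrees and the *Joint Color Matrix* (JCM), which counts the edges between each pair of colors. Their two samplers, Polaris-B and Polaris-C, perform double edge swaps that preserve the JCM.

They proved that these swaps connect the ensemble, but left the number of steps to experiments. A bottleneck in the state space would trap the chain near the observed network and invalidate the test, and convergence diagnostics need not detect it. Real retweet networks combine hubs, many leaves, and sparse cuts, so a useful guarantee cannot assume regularity.

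We show that, when the number of colors is fixed, *no degree sequence and no JCM creates such a bottleneck*: the lazy versions of both samplers approach the uniform distribution in polynomial time (Theorem 4.1). With one color, the result covers the double edge swap chain on vertex-labeled multigraphs with self-loops [13]. With two colors and no monochrome edges, it covers the swap chain on contingency tables [10], in time polynomial in the table total.

The proof attaches a random weight to each pair of vertices. Given the weights, the multigraph is a weighted perfect matching of half-edges, and two tasks remain. The first is to move between matchings while keeping all entries of the JCM almost constant, which we do with a mountain-climbing argument in several dimensions. The second is to show that the density of the weights is nearly log-concave. We do this by matching half-edges in order of increasing degree, where the losses add up like a harmonic series.

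## 2 Related Work

For simple graphs with fixed degrees, rapid mixing of swaps was long known only under stability conditions [11]. It was recently proved for all bipartite degree sequences [14] and for all degree sequences [19]. These results concern uncolored graphs without multiedges. Contingency tables with arbitrary margins can now be sampled and approximately counted in polynomial time [8, 18], by algorithms other than the swap chain and without JCM constraints.

Connectivity of colored multigraphs under swaps is proved in [1, 21]. For simple graphs, the JCM is called a partition adjacency matrix [9]. The closest mixing result is by Amanatidis and Kleer [2], who handle two classes under a stability condition. Following Bhatnagar et al. [7], they preserve one linear statistic along the canonical paths of Jerrum and Sinclair [16] by mountain climbing. We extend this idea to any fixed number of statistics.

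The random weights are due to Barvinok [4]. Barvinok, Luria, Samorodnitsky, and Yong [5] showed that, for tables with smooth margins, the density of the weights is typically within a quasi-polynomial factor of a log-concave function. They conjectured a polynomial factor. We obtain one for colored multigraphs with arbitrary degrees, though with a different log-concave function and only with constant probability.

Our upper bound for matchings is an entropy argument in the style of [3, 22]. Our lower bound follows the pattern of Gurvits's induction [15]. Other lower bounds for hafnians appear in [6], for weights within a constant factor of each other, and in [26], by comparison with permanents.

To our knowledge, no polynomial mixing bound for Polaris with arbitrary degrees and JCM was known, even for two colors.

## 3 Preliminaries

Let $V$ be a set of vertices, each with one of $k$ colors. A *cell* is an unordered pair $uv$ of vertices, possibly with $u=v$. A multigraph is a vector $x$ of non-negative integer multiplicities indexed by cells. A self-loop adds two to the degree.

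**Definition 3.1 (JCM).** The JCM $J(x)$ lists, for each unordered pair of colors, the number of edges of $x$ whose endpoints have those colors.

### 3.1 The Null Model

Fix an observed multigraph with $m\ge2$ edges and JCM $J$. The ensemble $\mathcal Z$ consists of all multigraphs with the same degrees and JCM. We discard isolated vertices, so the number $N$ of cells is at most $3m^2$.

**Definition 3.2 (JDES).** A *JCM-preserving double edge swap* replaces two edges $uw,vz$, where $u$ and $v$ have the same color, with $uz,vw$. Two different multigraphs related by a JDES are *neighbors*.

Constants written $C$ or $O(\cdot)$ depend only on $k$. We write $A\lesssim B$ for $A\le m^{O(1)}B$, and set
$$L=11\log(2N+1),\qquad D=k(k+1)/2+1 .$$

### 3.2 Markov Chains and Mixing Time

Polaris-B and Polaris-C are Metropolis–Hastings chains that propose each neighbor with probability at least $1/(2km^2)$. For the uniform target, the probability of moving between two neighbors is the smaller of the two proposal probabilities. The transition matrices are therefore symmetric, with entries at least $1/(2km^2)$ between neighbors. We use nothing else about them.

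The *lazy* version of a chain skips each step with probability $1/2$. If the chain has spectral gap $\delta$, its lazy version is within total variation distance $\varepsilon$ of uniform after $\lceil(2/\delta)\log(|\mathcal Z|/\varepsilon)\rceil$ steps [17]. To bound the gap, we study
$$\mathcal E(f)=\sum_{\text{neighbors }\{x,x'\}}\big(f(x)-f(x')\big)^2,\qquad f:\mathcal Z\to\mathbb R .$$

## 4 Rapid Mixing for Vertex-Colored Multigraphs

We state the main result and then the lemmas behind it. Full proofs are in Appendix A.

**Theorem 4.1.** *For every $k$ there is a constant $C$ with the following property. For every observed multigraph with $k$ colors and $m\ge2$ edges, and every $f:\mathcal Z\to\mathbb R$,*
$$\min_{\mu\in\mathbb R}\ \sum_{x\in\mathcal Z}(f(x)-\mu)^2\le m^C\,\mathcal E(f).$$
*From any starting state, the lazy versions of Polaris-B and Polaris-C with uniform target are within total variation distance $\varepsilon\le1/2$ of uniform after $m^C\log(1/\varepsilon)$ steps.*

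**Corollary 4.2.** *For fixed $k$, given the observed multigraph, $|\mathcal Z|$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $m$ and $1/\varepsilon$.*

### 4.1 Matchings with a Prescribed Statistic

The *order* of a finite union of intervals is its number of intervals. An *$\varepsilon$-chain* is a sequence of sets in which consecutive sets have symmetric difference of length at most $\varepsilon$. We write $\varphi(S)=\int_S\varphi$.

**Lemma 4.3.** *For every dimension $D$ there is a constant $c_D$ such that the following holds. For every step function $\varphi:[0,1]\to\mathbb R^D$ with integral zero and every $\varepsilon>0$, there is an $\varepsilon$-chain from $\varnothing$ to $[0,1]$ whose sets $S$ have order at most $c_D$ and satisfy $\varphi(S)=0$.*

The proof is by induction on the dimension. A few parts of the interval serve as buffers that cancel the last coordinate while the other parts are traversed.

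Now consider the perfect matchings $M$ of $2n\le2m$ points, called *stubs*. Each pair $ij$ has a weight $\omega_{ij}>0$ and a vector $s_{ij}\in\{0,1\}^D$ with at most two ones. The weights are *moderate* if $1\lesssim\omega_{ij}\lesssim1$. Given a target $s^*\in\mathbb R^D$, let
$$\omega(M)=\prod_{ij\in M}\omega_{ij},\qquad s(M)=\sum_{ij\in M}s_{ij},\qquad\tilde\omega(M)=\omega(M)\,e^{-L\|s(M)-s^*\|_1}.$$
Let $\tilde Z=\sum_M\tilde\omega(M)$ and $\nu=\tilde\omega/\tilde Z$.

**Lemma 4.4.** *There is a constant $C_0$ such that, for moderate weights:*

*(a) for every function $f$ of perfect matchings,*
$$\tilde Z\operatorname{Var}_\nu f\lesssim\sum_M\tilde\omega(M)\max_{M':\,|M\setminus M'|\le C_0}\big(f(M)-f(M')\big)^2;$$

*(b)* $\displaystyle\ \tilde Z\gtrsim\min_{\zeta\in[-L,L]^D}\sum_M\omega(M)\,e^{\zeta\cdot(s(M)-s^*)}$.

Both parts exchange edges between two matchings along the chain given by Lemma 4.3.

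### 4.2 Counting Matchings up to a Polynomial Factor

Number the stubs $1,\dots,2n$. Let $q$ be a fractional perfect matching, so that $q_{ij}=q_{ji}\ge0$ and $\sum_{j\ne i}q_{ij}=1$.

**Definition 4.5 (Hazard).** For $i<j$, let $p_{ij}=\sum_{l\ge j}q_{il}$. The *hazard* is $\eta_{ij}=q_{ij}/p_{ij}$, with $0/0=0$. Given numbers $\kappa_j\in[1,2m]$, let
$$V_j(q)=\sum_{i<j}q_{ij}(\kappa_j\eta_{ij})^{1.05},\qquad\operatorname{Err}(q)=\sum_j\big(\kappa_j^{-1}+\kappa_j^{-1.01}\log m\big)\big(1+V_j(q)\big).$$

If the stubs arrive in order, $\eta_{ij}$ is the chance that $i$ is matched to $j$, given that $i$ is still waiting. The function $\operatorname{Err}$ is continuous and convex, because $q^{2.05}/p^{1.05}$ is jointly convex. The function
$$H(q,\omega)=\sum_{i<j}q_{ij}\log\frac{\omega_{ij}}{q_{ij}}-n$$
is jointly concave.

**Lemma 4.6.** *(a) If $q$ is the vector of edge probabilities of the distribution proportional to $\omega$ on a non-empty family $\mathcal F$ of perfect matchings, then*
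$$\log\sum_{M\in\mathcal F}\omega(M)\le H(q,\omega)+\operatorname{Err}(q).$$

*(b) For moderate weights there is a constant $K$ such that, for every fractional perfect matching $q$,*
$$\log\sum_M\omega(M)\ge H(q,\omega)-K\operatorname{Err}(q)-1 .$$

For (b), we add one stub at a time and compare the waiting stubs with a Poisson process.

### 4.3 From Multigraphs to Matchings

We expose the multiplicities one cell at a time, in lexicographic order. Let $\sigma$ be the exposed part of some member of $\mathcal Z$, extended by zeros. Let $\mathcal Z_\sigma$ be the set of members with this exposed part, and let $\mathcal Z_{\sigma a}$ be the subset with multiplicity $a$ in the next cell $u^*w^*$.

Let $d_u$ be the degree of $u$ not used by $\sigma$. We give $u$ that many stubs and ignore vertices with $d_u=0$. Among the other vertices, every exposed cell contains $u^*$. A perfect matching $M$ of the stubs projects to a multigraph $y$. Let $s(M)=s(y)$ list $J(y)$ and the number of edges of $y$ in exposed cells, and let $s^*=(J-J(\sigma),0)$.

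Given $g\in\mathbb R_{>0}^N$, a pair of stubs at $u\ne v$ has weight $g_{uv}$, and a pair at the same vertex $u$ has weight $2g_{uu}$. Let $d\gamma=e^{-\sum_cg_c}\,dg/\prod_ud_u!$. Counting the matchings that project to $y$ gives Barvinok's identity in the form
$$\sum_{M\mapsto y}\omega(M)\,d\gamma=\prod_c\frac{g_c^{y_c}e^{-g_c}}{y_c!}\,dg_c .\tag{1}$$
The right side has total mass one.

Let $\mathcal F_a$ be the set of matchings with $s(M)=s^*$ and $y_{u^*w^*}=a$, and suppose it is non-empty. Draw $(M,g)$, with $M\in\mathcal F_a$, from the law $\omega(M)\,d\gamma/|\mathcal Z_{\sigma a}|$. Then:

- $\sigma+y$ is uniform on $\mathcal Z_{\sigma a}$;
- given $y$, the $g_c$ are independent $\mathrm{Gamma}(y_c+1)$ variables, independent of $M$;
- given $g$, the law of $M$ is proportional to $\omega$ on $\mathcal F_a$. We call its edge probabilities $q(g)$.

Two vertices outside $\{u^*,w^*\}$ are *twins* if they have the same color and their cells with $u^*$ are both exposed or both unexposed. Order the vertices by non-decreasing $d_u$, and number the stubs vertex by vertex. For a stub $j$ of a vertex $u$ with $r$ later twins, let $\kappa_j=rd_u$ if $r\ge10^6$. Otherwise, let $\kappa_j$ be the number of stubs of $u$ from $j$ onward. Neither the order nor $\kappa$ depends on $a$.

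**Lemma 4.7.** $\ \mathbb E\operatorname{Err}(q(g))=O(\log m)$.

This lemma is what allows arbitrary degrees. It shows that a stub can typically be replaced by the stubs of its later twins. Each vertex then contributes about $1/r$ to the total hazard.

### 4.4 Removing the Atypical Weights

Lemma 4.7 controls only typical weights, whereas a spectral gap concerns all states. We bridge the two by comparing medians along the exposure.

For a multigraph $x$ with the observed degrees, let $\Delta(x)=\|J(x)-J\|_1$. There is a $\rho(x)\in\mathcal Z$ with $\|x-\rho(x)\|_1\le\Delta(x)$ (Fact A.5). Extend $f$ by $f(x)=f(\rho(x))$. Let $\Gamma(x)$ be the maximum of $(f(x)-f(x'))^2$ over all $x'$ with the observed degrees and $\|x-x'\|_1\le2C_0$. Define
$$\mathcal E_\sigma=\sum_ye^{-L\|s(y)-s^*\|_1}\,\Gamma(\sigma+y),$$
where $y$ ranges over the multigraphs with degrees $d_u$. Let $\operatorname{med}_\sigma$ be a median of $f$ on $\mathcal Z_\sigma$.

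**Lemma 4.8.** $\ \sum_a|\mathcal Z_{\sigma a}|\,(\operatorname{med}_{\sigma a}-\operatorname{med}_\sigma)^2\lesssim\mathcal E_\sigma$.

Theorem 4.1 follows by summing over the $N$ exposure steps, whose polynomial losses add.

## 5 Conclusion

For any fixed number of colors, JCM-preserving swaps sample the uniform Polaris ensemble in polynomial time, whatever the degrees and the JCM.

Our exponent grows doubly exponentially in $k^2$, because of Lemma 4.3, and it is large even for $k=2$. The theorem therefore does not justify the $m\log m$ iterations used in [21]. We also do not know whether one polynomial bound holds for all $k$.

## 6 Ethical considerations

This work uses no data. Since the bound is not a usable run length, studies that test hypotheses about people with Polaris should still report convergence diagnostics.

## A Supplementary Material

### A.1 Known Results

**Fact A.1** [24]. Given $p$ finite non-atomic measures on a circle and $\alpha\in[0,1]$, some union of at most $p$ arcs carries the fraction $\alpha$ of each measure.

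**Fact A.2** (mountain climbing, see [25]). Let $f_1,f_2:[0,1]\to[0,1]$ be continuous and piecewise linear, fixing $0$ and $1$. There are maps $a_1,a_2$ of the same kind with $f_1\circ a_1=f_2\circ a_2$.

**Fact A.3** [12, 20]. Under a positive log-concave probability density on a convex body of diameter $R$, every smooth $F$ satisfies $\operatorname{Var}F\le R^2\,\mathbb E\|\nabla F\|^2$.

### A.2 Missing Proofs

Symbols introduced inside a proof are local to it.

#### Proof of Lemma 4.3

Up to null sets, the sets of order at most $c$ form a compact metric space under the length of the symmetric difference. It therefore suffices to find, for every $\varepsilon$, an $O(\varepsilon)$-chain with $\varphi(S)=O(\varepsilon)$. These implied constants may depend on $\varphi$. By compactness, as $\varepsilon\to0$ such sets are uniformly close to exact zeros of $\varphi$ of order at most $c$.

**Shares.** Let $T$ have order at most $n$, and let $\alpha\in[0,1]$. There is an *$\alpha$-share* $T'\subseteq T$ with $\varphi(T')=\alpha\varphi(T)$ and $|T'|=\alpha|T|$. Moreover, $T'$ and $T\setminus T'$ have orders at most $\alpha n+2(D+2)$ and $(1-\alpha)n+2(D+2)$.

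To see this, glue $T$ into a circle and apply Fact A.1 to the following measures: length, each coordinate of $\varphi$ plus a large constant, and a measure giving mass one to each interval of $T$. An arc of mass $t$ under the last measure consists of at most $t+2$ intervals.

Let $n_0=4D+9$. By repeated halving, if $2^l\ge n$, then $T$ splits into $2^l$ parts of order at most $n_0$, with equal lengths and equal values of $\varphi$.

**Setup.** The case $D=0$ is trivial. Otherwise, let $h$ be the last coordinate of $\varphi$, and call a set *flat* if its other coordinates vanish. By induction, after gluing intervals, every flat set $P$ of order at most $n_0$ is reached from $\varnothing$ by an $\varepsilon$-chain of flat subsets of $P$ of order at most $n_1=n_0+c_{D-1}$. Let $n_2=n_0+n_1$ and $n_3=2n_2+1$. Let $n_4$ be the least power of two with $n_4\ge n_0n_3$.

Let $R$ have order at most $n_0n_3$ and $\varphi(R)=0$. We find $R'\subseteq R$ with the same properties and $|R'|\le|R|/2$, together with an approximate chain inside $R$ from $\varnothing$ to $R\setminus R'$, of order at most $n_1n_4$. Starting from $R=[0,1]$, we repeat this step, keeping $[0,1]\setminus R$ in every set, until $|R|\le\varepsilon$. This gives $c_D=n_1n_4+n_0n_3+1$.

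Split $R$ into $n_4$ equal parts of order at most $n_0$. For a part $P$, let $r(P)$ be the maximum of $|h|$ over its flat subsets of order at most $n_1$. The $n_3$ parts with the largest $r(P)$ are the *buffers*. Let $R'$ be their union and $r$ their smallest value of $r(P)$.

Traversing the other parts one after another gives a flat *main chain* from $\varnothing$ to $R\setminus R'$. It has $|h|\le r$ throughout and $h=0$ at both ends. If $r=0$ we are done. Otherwise we cancel $h$ with the buffers.

**Buffers work at every scale.** Let $P$ be a buffer and $0<\rho\le r/n_2$. We claim that $P$ contains flat $\varepsilon$-chains of order at most $n_1$ from $\varnothing$ to sets with $h=\rho$ and with $h=-\rho$, along which $|h|\le n_2\rho$.

A set attaining $r(P)$ and its complement in $P$ are flat, have order at most $n_2$, and have $h=\pm r(P)$. Taking a share gives a flat subset of $P$ of order at most $n_0$ with $h=\rho$. Let $S$ be a *shortest* such set, and take the inductive chain from $\varnothing$ to $S$.

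For $T$ in this chain, both $T$ and $S\setminus T$ are flat and have order at most $n_2$. If either had $h>n_2\rho$, one of its shares would have $h=\rho$, order at most $n_0$, and length less than $|S|$. Hence $|h(T)|\le n_2\rho$. The case $-\rho$ is symmetric.

**Cancelling $h$.** View each chain as a path, with $h$ linear on each step. Use the scales $\rho=2^{-l}r/n_2$, down to the first one with $n_2\rho\le\varepsilon$. For each buffer and scale, join the two chains at $\varnothing$. Let $A$ and $B$ minimize and maximize $h$ on the resulting path. Attach at $A$ a pendant *virtual segment* on which $h$ rises linearly from $h(A)\le-\rho$ to $h(B)\ge\rho$. A buffer is *ready at scale $\rho$* when it sits at the zero of $h$ on this segment. It can then follow any motion of $h$ within $[-\rho,\rho]$.

Move the buffers as follows.

1. Make them ready at the smallest scale, one at a time. The total $|h|$ stays at most $\varepsilon$.
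2. While all are ready at scale $\rho$ or $2\rho$, move one from scale $\rho$ to scale $2\rho$ through $\varnothing$. It has $|h|\le2n_2\rho$ on the way, which the other $2n_2$ buffers cancel in equal parts.
3. When all are ready at scale $r/n_2$, run the main chain and cancel it in the same way.
4. Reverse steps 1 and 2.

This motion is piecewise linear, and its total $h$ is at most $\varepsilon$ in absolute value.

We remove the virtual segments one at a time. Each visit to a segment starts and ends at its point $A$. Split the visit at a time when $h$ is largest, and take the real path from $A$ toward $B$ until it first reaches that value. By Fact A.2, each half of the visit can be synchronized with this real path, or with its reverse, at equal values of $h$. The other buffers and the main chain follow the reparametrized time, so the bound on the total $h$ is kept.

Finally, sample the motion finely and round each position to a set in its chain. ∎

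#### Proof of Lemma 4.4

**Hybrids.** The union of two perfect matchings $M,M'$ consists of alternating cycles, where a common edge counts as a 2-cycle. List the cycles by least stub, and traverse each from that stub, starting with its edge of $M$. This lists the edges as $e_1,e_1',\dots,e_n,e_n'$, with $e_t\in M$ and $e'_t\in M'$.

Let $S\subseteq[n]$ be a union of $O(1)$ intervals. Take $e'_t$ for $t\in S$ and $e_t$ for $t\notin S$. This mixture covers all but $O(1)$ stubs exactly once. Changing $O(1)$ edges turns it into a perfect matching $X_S$, with $X_\varnothing=M$ and $X_{[n]}=M'$. Define $Y_S$ in the same way from the complement of $S$. Then:

- (i) $\omega(X_S)\omega(Y_S)\gtrsim\omega(M)\omega(M')$, since the weights are moderate.
- (ii) Each pair of matchings arises as $(X_S,Y_S)$ from at most $m^{O(1)}$ triples $(M,M',S)$.

For (ii), specifying $S$ and the changed edges recovers both mixtures, and hence the ordered list of cycles. This determines $M$ on every cycle not split by $S$. Each of the $O(1)$ split cycles needs one more bit.

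Apply Lemma 4.3 on $[0,n]$, to the function equal to $s_{e'_t}-s_{e_t}-(s(M')-s(M))/n$ on $(t-1,t)$. Round the sets to subsets of $[n]$ and erase loops. We get a sequence of at most $m^{O(1)}$ sets from $\varnothing$ to $[n]$, in which consecutive sets differ in $O(1)$ elements. With $\theta=|S|/n$, each set satisfies

- (iii) $s(X_S)=(1-\theta)s(M)+\theta s(M')+O(1)$ and $s(Y_S)=\theta s(M)+(1-\theta)s(M')+O(1)$.

Consecutive matchings $X_S$ differ in at most a constant number $C_0$ of edges.

**(a)** By (iii) and convexity of the norm, (i) also holds for $\tilde\omega$. We have
$$\tilde Z\operatorname{Var}_\nu f=\frac1{2\tilde Z}\sum_{M,M'}\tilde\omega(M)\tilde\omega(M')\big(f(M)-f(M')\big)^2 .$$
Apply Cauchy–Schwarz along the sequence $X_S$, and then (i) and (ii). The sum over $Y_S$ cancels $\tilde Z$.

**(b)** Let $\zeta$ be a minimizer. Use the distribution given by the moderate weights $\omega_{ij}e^{\zeta\cdot s_{ij}}$, and let $\bar s$ be its mean statistic. Optimality gives $\zeta\cdot(\bar s-s^*)=-L\|\bar s-s^*\|_1$.

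Call a point *likely* if $s(M)$ is within $O(1)$ of it with probability $\gtrsim1$. By (i)–(iii), every point on a segment between two likely points is likely, with larger constants.

The values of $s(M)$ with probability below $(m+1)^{-D-1}$ have total probability at most $1/(m+1)$. By Carathéodory's theorem, $\bar s$ is thus within $O(1)$ of a convex combination of $D+1$ likely points. Applying the segment property $D$ times shows that $\bar s$ is likely. For $s(M)$ within $O(1)$ of $\bar s$, we have $e^{\zeta\cdot(s(M)-s^*)}\lesssim e^{-L\|s(M)-s^*\|_1}$, which proves (b). ∎

#### Proof of Lemma 4.6

Let $b_j=\sum_{l>j}q_{jl}$ and $\bar\eta_j=\sum_{i<j}q_{ij}\eta_{ij}$. Note that $\bar\eta_j\le(1+V_j)/\kappa_j$. Define
$$S=\sum_{i<j}q_{ij}\log\frac{\omega_{ij}}{\eta_{ij}}-\sum_jb_j\log b_j .$$
For fixed $i$, the sum $\sum_{j>i}q_{ij}\log p_{ij}$ is a Riemann sum for $\int_0^{b_i}\log t\,dt=b_i\log b_i-b_i$. Since $0\le\int_{p-q}^p\log(p/t)\,dt\le q^2/p$ and $\sum_ib_i=n$,
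$$H\le S\le H+\sum_j\bar\eta_j .\tag{2}$$

**(a)** At step $j$, reveal the earlier partner of $j$, or the fact that it has none. Give each waiting stub $i$ the score $\eta_{ij}$, and give "none" the score $b_j$. The expected total score is $b_j+\sum_i\eta_{ij}p_{ij}=1$. By the Gibbs and Jensen inequalities, the conditional entropy of the step is at most $-\sum_iq_{ij}\log\eta_{ij}-b_j\log b_j$.

The logarithm of the total weight equals the entropy plus $\sum q_{ij}\log\omega_{ij}$, so it is at most $S$. Now apply (2).

**(b)** By continuity, assume that all $q_{ij}>0$. Choose $\Lambda=O(\log m)$ with $\Lambda\ge\log m$ and all $|\log\omega_{ij}|\le\Lambda$. For activities $h_i>0$, let
$$Z_j(h)=\sum_M\omega(M)\prod_{i\in U}h_i ,$$
where $M$ ranges over all matchings of the first $j$ stubs and $U$ is the set of unmatched ones. The terms define a distribution. Write $P_i=\Pr(i\in U)$.

**Step 1: comparison with Poisson variables.** Take independent samples conditioned on $i\in U$ and on $i\notin U$, and exchange them along the alternating path from $i$. This bijection preserves weight. It therefore couples the two conditional laws so that the sets $U$ differ in two stubs. Hence, for every set $A$,
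$$\mathbb E\big[|U\cap A|\ \big|\ i\in U\big]\le\mathbb E|U\cap A|+2 .$$

Given $t_i\ge0$, let $P_i(\tau)$ be the probabilities after each $h_i$ is multiplied by $e^{-\min(t_i,\tau)}$. With $A=\{i:t_i>\tau\}$, the inequality says that $(\log P_i(\tau))'\ge-2$. Therefore
$$\log\mathbb E\,e^{-\sum_{i\in U}t_i}=-\sum_i\int_0^{t_i}P_i(\tau)\,d\tau\le-\sum_i\frac{P_i}2\big(1-e^{-2t_i}\big).$$
Let $N_i$ be independent Poisson variables with means $p_i/2$, where $p_i\le P_i$. The identity $\log(1+x)=\int_0^\infty(1-e^{-tx})e^{-t}\,dt/t$ now gives, for all $a_i\ge0$,
$$\mathbb E\log\Big(1+\sum_{i\in U}a_i\Big)\ge\mathbb E\log W,\qquad W=1+2\sum_iN_ia_i .\tag{3}$$

**Step 2: the Poisson bound.** Fix $j$ and drop it from the subscripts. Let $T=1+2\log\kappa$, and let $\beta$ be the sum of the $q_i$ with $\eta_i>1/(4T)$. We claim that, for $0<a_i\le e^{3\Lambda}$,
$$\mathbb E\log W\ge G-7\bar\eta-C(e^{-T}+\beta)\log m,\qquad G=\sum_iq_i\log\frac{a_i}{\eta_i}-b\log b .\tag{4}$$
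Deleting the indices counted in $\beta$ and adding $\beta$ to $b$ does not increase $W$, and lowers $G$ by at most $C\beta\log m$. So assume that all $\eta_i\le1/(4T)$.

We run a race. There are $N_i$ runners of type $i$, each with value $2a_i$ and a time uniform on $[0,1/(2\eta_i)]$. One more runner has value $1$ and an exponential time of rate $b$. The earliest runner wins if its time is at most $T$.

On $[0,T]$, type $i$ arrives at rate $q_i$, and $b+\sum_iq_i=1$. Thus the winning time has density $e^{-\tau}$. Type $i$ wins with probability $q_i(1-e^{-T})$, and the extra runner with probability $b(1-e^{-T})$.

Given the $N_i$, a runner of type $i$ wins with probability $\pi=2\eta_iI$, and the extra runner with probability $\pi=bI$. Here
$$I=\int_0^Te^{-bt}\prod(1-2\eta t)\,dt,$$
with the product over the typed runners other than the one considered. By concavity and $W\ge1$,
$$\sum\pi\log(\text{value}/\pi)\le\log W+1-\sum\pi .$$
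Taking expectations, with $I$ now referring to the winner,
$$\mathbb E\log W\ge(1-e^{-T})G-\mathbb E[\mathbf 1_{\rm win}\log I]-e^{-T}.$$

Given a win at time $\tau$, the numbers of other runners are independent Poisson variables with means $(p_i/2)(1-2\eta_i\tau)$. Since $2\bar\eta t\tau\le(t+\tau)/4$ on $[0,T]^2$,
$$\mathbb E[\mathbf 1_{\rm win}I]=\int_0^T\!\!\int_0^Te^{-t-\tau+2\bar\eta t\tau}\,dt\,d\tau\le1+2\bar\eta\,(4/3)^4\le1+7\bar\eta .$$
Now $\log I\le I-1$, and $G\le3\Lambda+\log2m$ because $\eta_i\ge q_i$. This proves (4).

**Step 3: induction.** Define
$$\Psi_j=\min_{h\ge e^{-\Lambda}}\Big[\log Z_j(h)-\sum_{i\le j}p_{i,j+1}\log h_i\Big].$$
For $j=1$ the bracket is zero. For $j\ge2$ the minimum is attained, since $Z_j\ge\prod h_i$ and $p_{i,j+1}<1$.

Let $h^*$ attain $\Psi_{j-1}$, and let $U$ have the corresponding law. Optimality gives $P_i\ge p_{ij}$, with equality unless $h^*_i=e^{-\Lambda}$. For any $h\ge e^{-\Lambda}$, put $a_i=\omega_{ij}/(h_ih_j)\le e^{3\Lambda}$. Then
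$$Z_j(h)=Z_{j-1}(h^*)\,h_j\,\mathbb E\Big[\prod_{i\in U}\frac{h_i}{h_i^*}\Big(1+\sum_{i\in U}a_i\Big)\Big].$$
Jensen's inequality and optimality give
$$\log Z_j(h)\ge\Psi_{j-1}+\sum_{i<j}p_{ij}\log h_i+\log h_j+\mathbb E\log\Big(1+\sum_{i\in U}a_i\Big).$$
Subtract $\sum_{i\le j}p_{i,j+1}\log h_i$. The terms in $\log h$ that remain sum to $\sum_iq_{ij}\log(\omega_{ij}/a_i)$. By (3) and (4),
$$\Psi_j-\Psi_{j-1}\ge\sum_{i<j}q_{ij}\log\frac{\omega_{ij}}{\eta_{ij}}-b_j\log b_j-7\bar\eta_j-C(e^{-T}+\beta)\log m .$$
Here $e^{-T}\le\kappa_j^{-2}$ and $\beta\le(4T/\kappa_j)^{1.05}V_j\le C\kappa_j^{-1.01}V_j$. Summing over $j$ gives $\Psi_{2n}\ge S-K\operatorname{Err}(q)$.

Finally, every matching extends to a perfect one, so
$$e^{\Psi_{2n}}\le(1+e^{-\Lambda})^n\sum_{M\text{ perfect}}\omega(M).$$
The prefactor is at most $e$, and (2) completes the proof. ∎

#### Proof of Lemma 4.7

We use the following fact about the uniformly distributed multigraph $y$.

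**Fact A.4.** Let $u,v$ be twins. Let $I$ be a set of cells that contains $uw$ exactly when it contains $vw$, for $w\notin\{u,v\}$, and that contains all or none of $uu,uv,vv$. Given multiplicities on $I$, call the degree of a vertex not used by them its *remainder*. Move some endpoints of these edges between $u$ and $v$. If the absolute difference of their remainders does not increase, then the probability of the multiplicities does not decrease. This also holds conditionally on all the sums $y_{uw}+y_{vw}$, $w\notin\{u,v\}$.

To see this, group the completions outside $I$ by the cells avoiding $u$ and $v$, by these sums, and by $y_{uu}+y_{uv}+y_{vv}$. Within a group, only the degree of $u$ is still constrained. Its generating polynomial is a product of factors $1+t+\dots+t^l$ and at most one factor $\sum_{\alpha+\beta\le l}t^{2\alpha+\beta}$. The coefficients of the latter are $\lfloor\min(i,2l-i)/2\rfloor+1$. All factors are symmetric and unimodal, hence so is their product [23, Proposition 1]. Its center corresponds to equal remainders, which proves the fact.

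We now turn to the lemma. There are at most $2k$ classes of twins, and each value of $r$ occurs at most once in a class. Hence $\sum_j\kappa_j^{-1}=O(\log m)$ and $\sum_j\kappa_j^{-1.01}=O(1)$. It suffices to show that $\mathbb EV_j=O(1)$ for every stub $j$.

Let $j$ belong to $u$, let $d=d_u$, and let $\mathcal T$ be the set of the $r$ later twins of $u$. If $r<10^6$, symmetry among the stubs of $u$ gives $\eta_{ij}\le1/\kappa_j$, so $V_j\le1$. Assume from now on that $r\ge10^6$.

**Step 1: switching.** Let $M(j)$ be the partner of $j$, and let $z$ be its vertex. For a stub $j'$ of a vertex of $\mathcal T$, transposing $j$ and $j'$ is a bijection of $\mathcal F_a$. Let $X$ be the sum, over these $j'$, of the ratios of the new weight to the old. For $i<j$ it follows that
$$p_{ij}/q_{ij}\ge\mathbb E[1+X\mid g,\ M(j)=i].$$
By Jensen's inequality, $\mathbb EV_j\le\mathbb E\big[\mathbf 1_{M(j)<j}\,(rd/(1+X))^{1.05}\big]$. So it suffices to prove that
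$$\Pr\big(M(j)<j,\ 1+X\le\tau rd\big)\le C\tau^{1.1}.\tag{5}$$

Put $\varepsilon=\tau^{0.01}$. We may assume that $\varepsilon\le1/8$. Write $\hat y=y+1$ and $g_c=\hat y_c\xi_c$, and write $w\sim v$ if $y_{vw}\ge1$. When $M(j)<j$, we have $z\notin\mathcal T$. Pair weights lie between $g_c$ and $2g_c$, and $y_{vw}/\hat y_{vw}\ge1/2$ for $w\sim v$. Hence
$$8X\ge\sum_{v\in\mathcal T}\sum_{w\sim v}\frac{\hat y_{zv}\hat y_{uw}}{\hat y_{zu}}\cdot\frac{\xi_{zv}\xi_{uw}}{\xi_{zu}\xi_{vw}} .\tag{6}$$

**Step 2: twins rarely miss a neighbor of $u$.** Say that $v$ *misses* $w$ if $v\ne w$ and $\hat y_{wv}<\varepsilon\hat y_{wu}$. We claim that, for distinct $v_1,\dots,v_{400}\in\mathcal T$,
$$\Pr(\text{all }v_i\text{ miss }z)\le C\varepsilon^{200}.\tag{7}$$

Fix $w\notin\{v_i\}$ and a power of two $t$. Call $v_i$ *low* if $\hat y_{wv_i}\le2\varepsilon t$. For $0\le l\le200$, let $A_l$ be the event that $(1-l/400)t\le y_{wu}<2t$ and at least $400-2l$ of the $v_i$ are low. For $l<200$ and an outcome in $A_l$, pick the first low vertex $v$. For each integer $b\in[0,t/1600]$, we make the following change.

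*Case $w\ne u$.* Let $I$ consist of $wu$ and the cells $wv_i$. The remainder of $v$ exceeds that of $u$ by at least $t/4$, since $d_v\ge d$. Move $b$ endpoints of edges $wu$ from $u$ to $v$.

*Case $w=u$.* Let $I$ consist of all cells within $\{u,v_1,\dots,v_{400}\}$. If the remainder of $v$ exceeds that of $u$ by at least $t/4$, turn $b$ loops at $u$ into edges $uv$. Otherwise, $v$ has degree at least $3t/4$ within $I$, and at most $t/4$ of it comes from $uv$. Some cell $vv_i$ then has multiplicity at least $t/1600$. Replace $b$ copies of $uu$ and $vv_i$ with $b$ copies of $uv$ and $uv_i$. This preserves all remainders and the JCM, and hence the probability.

In both cases, using Fact A.4, the new multiplicities on $I$ are at least as likely as the old ones, and they satisfy $A_{l+1}$. The old multiplicities are recovered from $O(1)$ choices and the old value of $y_{wv}$, which has at most $2\varepsilon t$ possibilities. Thus $\Pr(A_l)\le C\varepsilon\Pr(A_{l+1})$, and
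$$\Pr(A_0)\le C\varepsilon^{200}\Pr(t/2\le y_{wu}<2t).$$
On $A_0$ we have $\Pr(z=w\mid y)\le4t/d$. Multiplying by $4t/d$ and summing over $t$ and $w$ proves (7).

**Step 3: most twins are good.** Let $Y_v=\sum_{w\sim v}\hat y_{uw}\ge1$. Call $v\in\mathcal T$ *good* if
$$\hat y_{zv}\ge\varepsilon\hat y_{zu}\quad\text{and}\quad Y_v\ge\varepsilon^2d/240 .$$
We show that, outside an event of probability $C\varepsilon^{200}$ determined by $(y,z)$, at least $0.9r$ vertices are good.

Call $w$ *bad* if more than $r/1000$ vertices of $\mathcal T$ miss it. Averaging (7) over the choice of the $v_i$ gives $\Pr(z\text{ is bad})\le C\varepsilon^{200}$.

Let $n_v$ be the number of vertices $w\notin\{u,v\}$ adjacent to $u$ or $v$. Condition on the sums $y_{uw}+y_{vw}$. By Fact A.4, $v$ avoids any given $l$ of these vertices with probability at most $2^{-l}$, since that is the least likely way to split their edges. Call $v$ *sparse* if $n_v\ge1/\varepsilon$ and $v$ is adjacent to fewer than $n_v/10$ of them. A union bound gives $\Pr(v\text{ is sparse})\le2^{-0.4/\varepsilon}$.

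By Markov's inequality, outside an event of probability $C\varepsilon^{200}$, all of the following hold:

- $z$ is not bad;
- at most $d/1000$ stubs of $u$ lead to bad vertices;
- at most $r/100$ vertices of $\mathcal T$ are sparse.

Consider the fraction of the stubs of $u$ that lead to $v$ or to a vertex missed by $v$. Its average over $v\in\mathcal T$ is at most $0.003$. So at least $0.9r$ vertices $v\ne z$ have this fraction at most $1/2$, are not sparse, and do not miss $z$.

Fix such a $v$. If $d/4$ stubs of $u$ lead to neighbors of $v$, then $Y_v\ge d/8$. Otherwise, $d/4$ stubs lead to vertices $w$ with $\hat y_{uw}\le1/\varepsilon$, so $n_v\ge\varepsilon d/8-2$. For $d\ge24/\varepsilon^2$ this gives $n_v\ge\varepsilon d/24\ge1/\varepsilon$, and hence $Y_v\ge\varepsilon d/240$. For smaller $d$, the bound $Y_v\ge1$ suffices. So $v$ is good.

**Step 4: the random weights.** Condition on $(y,z)$ with $z\notin\mathcal T$ and with a set $G$ of at least $0.9r$ good vertices. We apply the weighted AM–GM inequality to (6). This leaves a monomial $\Xi$ in the $\xi_c$.

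We choose the weights so that each $\xi_c$ has exponent at most $0.8\hat y_c$ in the numerator. Then
$$\mathbb E[\Xi^{-1.15}\mid y,z]\le C.\tag{8}$$
Indeed, the $\xi_c$ are independent, and the exponents in $\Xi^{-1.15}$ have absolute values summing to at most $4.6$. Also $\log\mathbb E\xi_c^t\le C|t|$ for $|t|\le4.6$ and $t\ge-0.92\hat y_c$. This holds because the function is convex in $t$, vanishes at $0$, and is bounded at the endpoints, uniformly in $\hat y_c$.

Note that $Y_v=1$ exactly when $v$ has a single neighbor $w$ and $y_{uw}=0$. Call $w$ *dominant* if this happens with that $w$ for more than $r/2$ vertices of $\mathcal T$.

*Case 1: no vertex is dominant.* For $v\in G$, give the term $(v,w)$ the weight $\hat y_{uw}/(|G|Y_v)$. Each $v$ has total weight $1/|G|$. Each $w$ has total weight at most $1$, and at most $1/2+r/(4|G|)<0.78$ if $y_{uw}=0$. So (8) applies, and $X\ge\varepsilon^3rd\,\Xi/C$. This case contributes at most $C(\tau\varepsilon^{-3})^{1.15}\le C\tau^{1.1}$ to (5).

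*Case 2: some $w^\circ$ is dominant.* Let $\mathcal D$ be the set of vertices of $\mathcal T$ whose only neighbor is $w^\circ$, and let $R=\max(1,r-|\mathcal D|)$. Some good vertex lies in $\mathcal D$, so $d\le240/\varepsilon^2$.

Add a constant term $1$ to (6). Spread weight $3/4$ evenly over the terms $(v,w^\circ)$ with $v\in\mathcal D$. Spread weight $1/4$ evenly over the constant and over one term $(v,w)$, with $w\ne w^\circ$, for each $v\in\mathcal T\setminus(\mathcal D\cup\{w^\circ\})$. The second group has at least $R$ terms, and every coefficient is at least $1/(d+1)$. Again (8) applies, and
$$1+X\ge r^{3/4}R^{1/4}\,\Xi/(Cd).$$

We claim that $\Pr(\text{Case 2},\ R\le t)\le2(t+1)/r$. First, $w^\circ\ne u$, since every vertex of $\mathcal D$ has degree at least $d$. Also $w^\circ\notin\mathcal D$, since it is adjacent to all of $\mathcal D$. For any $v\in\mathcal D$, move all $d$ endpoints at $u$ to $v$, and move $d$ of the original endpoints at $v$ to $u$. This gives more than $r/2$ valid multigraphs.

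In each of them, $w^\circ$ is the only neighbor of $u$, and $v$ is one of at most $t+1$ vertices of $\mathcal T$ with a neighbor other than $w^\circ$. Knowing $v$ recovers $y$, which proves the claim.

Hence this case contributes at most
$$C(\tau\varepsilon^{-4})^{1.15}\,\mathbb E\big[\mathbf 1_{\text{Case 2}}\,(r/R)^{0.29}\big]\le C\tau^{1.1}.$$
Adding the exceptional probability $C\varepsilon^{200}=C\tau^2$ proves (5). ∎

#### Proof of Lemma 4.8

If no stubs remain, the left side is zero. Otherwise, let $B=[1/(100N),\,100N(m+1)]^N$. For $g\in B$, the weights and their tilts by $\zeta\in[-L,L]^D$ are moderate. Let $K$ be the constant of Lemma 4.6(b) for these weights, and define
$$\Phi(g)=\max_q\big[H(q,\omega)-K\operatorname{Err}(q)\big].$$
The maximum is over the fractional perfect matchings with $\sum_{i<j}q_{ij}s_{ij}=s^*$. The bracket is jointly concave in $(q,g)$, so $\Phi$ is concave.

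For these $q$, tilting by $\zeta$ adds exactly $\zeta\cdot s^*$ to $H$. Lemmas 4.6(b) and 4.4(b) therefore give
$$e^{\Phi(g)}\lesssim\tilde Z(g)\quad\text{for all }g\in B.\tag{9}$$
Write $f(M)=f(\sigma+y)$ and $F(g)=\mathbb E_\nu f$. By Lemma 4.4(a) and (1),
$$\int_B\tilde Z\operatorname{Var}_\nu f\,d\gamma\lesssim\mathcal E_\sigma .\tag{10}$$
Since $\partial F/\partial g_c=\operatorname{Cov}_\nu(f,y_c)/g_c$, we have $\|\nabla F\|^2\lesssim\operatorname{Var}_\nu f$ on $B$. The measure $e^\Phi d\gamma$ is log-concave. Fact A.3, (9), and (10) thus give a number $\mu$ with
$$\int_B(F-\mu)^2e^\Phi\,d\gamma\lesssim\mathcal E_\sigma .\tag{11}$$

Fix $a$ with $\mathcal F_a\ne\varnothing$. Let $B_a$ be the set of $g\in B$ with $\operatorname{Err}(q(g))\le C\log m$. A union bound gives $\Pr(g\notin B)\le0.02$. By Lemma 4.7, $\Pr(g\in B_a)\ge0.9$ for large enough $C$. On $B_a$, Lemma 4.6(a) gives $\sum_{M\in\mathcal F_a}\omega(M)\lesssim e^{\Phi(g)}$.

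Now use $(f-\mu)^2\le2(f-F)^2+2(F-\mu)^2$, and the fact that $\tilde\omega=\omega$ on $\mathcal F_a$. By (10) and (11),
$$\int_{B_a}\sum_{M\in\mathcal F_a}\omega(M)\big(f(M)-\mu\big)^2\,d\gamma\lesssim\mathcal E_\sigma .\tag{12}$$

At least half of $\mathcal Z_{\sigma a}$ satisfies $|f-\mu|\ge|\operatorname{med}_{\sigma a}-\mu|$. The left side of (12) is therefore at least $0.4\,|\mathcal Z_{\sigma a}|(\operatorname{med}_{\sigma a}-\mu)^2$. For the same reason, its sum over the at most $m+1$ values of $a$ is at least $0.4\,|\mathcal Z_\sigma|(\operatorname{med}_\sigma-\mu)^2$. The number $\mu$ does not depend on $a$, so the lemma follows. ∎

#### Proof of Theorem 4.1

**Fact A.5.** A multigraph $x$ with the observed degrees is within $\ell_1$-distance $\Delta(x)$ of $\mathcal Z$. Two members of $\mathcal Z$ at $\ell_1$-distance $h$ are joined by at most $h$ JDESs.

For the first claim, delete the $\Delta(x)/2$ edges in excess of $J$. In each color, the freed endpoints are as many as the deficient entries of $J$ require, because the total degree of each color is fixed. Pair them accordingly.

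For the second claim, discard the common edges. Match the remaining edges of the two multigraphs so that corresponding endpoints have the same color. The two multigraphs then differ by a color-preserving permutation of $h$ endpoints. This is a product of at most $h$ color-preserving transpositions, each of which is a JDES or does nothing.

We now bound the sum of the $\mathcal E_\sigma$. Let $h=2\Delta(x)+4C_0$. For $x'$ as in the definition of $\Gamma(x)$, Fact A.5 joins $\rho(x)$ to $\rho(x')$ by at most $h$ JDESs, all within distance $5h$ of $x$. Hence $\Gamma(x)$ is at most $h$ times the part of $\mathcal E(f)$ within that distance. A ball of radius $5h$ contains at most $(2N+1)^{5h}$ multigraphs. By the choice of $L$,
$$\sum_xe^{-L\Delta(x)}\Gamma(x)\le\mathcal E(f)\sum_{\Delta\ge0}(2\Delta+4C_0)(2N+1)^{20C_0-\Delta}\lesssim\mathcal E(f).$$

Fix the number $t$ of exposed cells. If $x=\sigma+y$ and $y$ has $l$ edges in exposed cells, then $\|s(y)-s^*\|_1=\Delta(x)+l$. Given $x$ and $l$, there are at most $N^l$ choices of $\sigma$. Therefore
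$$\sum_{\sigma\text{ with }t\text{ exposed cells}}\mathcal E_\sigma\le2\sum_xe^{-L\Delta(x)}\Gamma(x)\lesssim\mathcal E(f).$$

Once all cells of $x\in\mathcal Z$ are exposed, the median is $f(x)$. Telescoping over the $N$ steps, Cauchy–Schwarz and Lemma 4.8 give
$$\sum_{x\in\mathcal Z}\big(f(x)-\operatorname{med}_\varnothing\big)^2\le N\sum_{t<N}\sum_\sigma\sum_a|\mathcal Z_{\sigma a}|\,(\operatorname{med}_{\sigma a}-\operatorname{med}_\sigma)^2\lesssim\mathcal E(f).$$
This is the stated inequality. By Section 3.2, both chains have spectral gap $\gtrsim1$. The mixing bound follows from $\log|\mathcal Z|\le m\log N$. ∎

#### Proof of Corollary 4.2

Some cell is occupied in at least a $1/N$ fraction of $\mathcal Z$. Using Theorem 4.1, we find a cell $c$ occupied with probability at least $1/(3N)$, and estimate that probability within a factor $1\pm\varepsilon/(4m)$. Polynomially many samples make the failure probability at most $1/(4m)$.

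Deleting one edge of $c$ is a bijection from $\{x\in\mathcal Z:x_c\ge1\}$ to an ensemble with $m-1$ edges, and a sample provides a member of that ensemble. We recurse until one edge remains, where the ensemble is a singleton. The reciprocal of the product of the estimates approximates $|\mathcal Z|$ as required. ∎
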